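# The Implicit Loss of Stochastic Gradient Descent in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

With a constant step size, the average of the iterates of multi-pass stochastic gradient descent (SGD) generally does not converge to the minimizer of the training loss. Its limit is understood for least squares, and through small-step expansions in fixed dimension. We determine this limit for convex generalized linear models with Gaussian features, when the sample size $n$ and the dimension $d$ grow proportionally. For every step size below the usual stability threshold, averaged SGD is asymptotically the empirical risk minimizer of a different loss, which we call the *implicit loss*. This loss is deterministic and convex, and it approaches a Gaussian smoothing of the training loss as $n/d$ grows. As a consequence, SGD noise can reduce the test error of a convex model. In linear regression with any smooth, strongly log-concave, non-Gaussian noise and large enough $n/d$, averaged SGD on the negative log-likelihood strictly outperforms maximum likelihood. An explicit step size removes all but an $O(d^2/n^2)$ fraction of the gap to the best convex M-estimator.

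## 1 Introduction

The noise of SGD is often credited with a regularizing effect. Several objectives have been proposed to express this effect, such as a smoothed loss (Kleinberg et al., 2018) or a loss with a gradient-norm penalty (Smith et al., 2021). In experiments, full-batch training with an explicit penalty can match SGD (Geiping et al., 2022). In worst-case convex problems, however, explanations by a regularizer can fail (Dauber et al., 2020).

Exact results exist in three settings. In fixed dimension, Dieuleveut et al. (2020) expand the bias of averaged SGD in the step size. For least squares in high dimensions, Paquette et al. (2022) compute the risk of SGD and find that its noise only adds error relative to gradient flow. For nonlinear models in high dimensions, dynamical mean-field theory (DMFT) describes multi-pass SGD over a bounded time horizon (Fan and Wang, 2026). Appendix A discusses further work.

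These results leave two questions open, even for convex models:

1. What does constant-step SGD compute after many epochs, when the loss is not quadratic and $d$ is comparable to $n$? In particular, does it minimize any objective?
2. Can its noise improve on exact minimization of the same loss, or does the negative answer for least squares persist?

The difficulty is that the stationary law of SGD has no known formula. Moreover, in high dimensions one update moves the prediction on the sampled point by an amount of order one. A Taylor expansion around the minimizer therefore does not apply.

We answer both questions for convex generalized linear models with Gaussian features. Our contributions are the following.

- **An exact implicit loss.** Averaged SGD is asymptotically equal, as a vector, to the M-estimator of a deterministic loss $L_\eta$ (Theorem 3.3). The step size $\eta$ need not be small.
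- **Convexity.** The loss $L_\eta$ is convex, with explicit curvature bounds (Theorem 3.2). In regression, SGD therefore cannot beat the best convex M-estimator (Corollary 4.2).
- **A benefit of noise.** For large $n/d$, SGD beats maximum likelihood for every non-Gaussian noise law in a smooth log-concave class (Theorem 4.3). For a misspecified loss, the gain can exceed any constant factor (Proposition 4.4).

**Table 1.** Scope of existing analyses of constant-step SGD.

| | Dieuleveut et al. (2020) | Paquette et al. (2022) | Fan and Wang (2026) | This paper |
|---|---|---|---|---|
| Non-quadratic losses | ✓ | ✗ | ✓ | ✓ |
| Exact for $d \propto n$ | ✗ | ✓ | ✓ | ✓ |
| Long-time limit | ✓ | ✓ | ✗ | ✓ |

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. We set $\langle v,v'\rangle_\Sigma=v^\top\Sigma v'/d$ and $|v|_\Sigma^2=\langle v,v\rangle_\Sigma$. The variable $G$ is standard normal and independent of everything else. The symbol $\mathsf E$ denotes expectation over the algorithm given the data, and $\mathbb E$ denotes full expectation. Constants $C,c>0$ do not depend on $n$ or $d$.

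## 2 Setup

**Stochastic gradient descent.** Let $X\in\mathbb R^{n\times d}$ have rows $x_i$, with labels $y_i$. For a loss $L(r,y)$, put $\ell=\partial_rL$ and $\ell'=\partial_r\ell$. Given $\lambda\ge0$, gradient flow converges to the M-estimator

$$\hat\theta(L)=\arg\min_\theta\ \sum_{i=1}^nL(x_i^\top\theta,y_i)+\frac\lambda2|\theta|^2 .$$

SGD starts at $\theta_0=0$, draws independent uniform indices $i_k$, and computes

$$\theta_{k+1}=\frac{\theta_k-\eta\,x_{i_k}\ell(x_{i_k}^\top\theta_k,y_{i_k})}{1+\eta\lambda/n},\qquad \bar\theta_K=\frac1K\sum_{k=1}^K\theta_k. \tag{1}$$

**Continuous time.** Give each sample an independent Poisson clock $N_j$ of rate $1/\eta$ on $\mathbb R$, and consider

$$d\theta(t)=-\lambda\theta(t)\,dt-\eta\sum_jx_j\,\ell(x_j^\top\theta(t-),y_j)\,dN_j(t). \tag{2}$$

Appendix B shows that, with probability tending to one, (2) has a stationary solution that tracks (1). From now on $\theta(t)$ denotes this solution. Its mean is $m=\mathsf E\,\theta(t)$, and its fluctuation is $\xi(t)=\theta(t)-m$. For $t\ge t'$, let $J_{t,t'}$ be the Jacobian of $\theta(t)$ with respect to $\theta(t')$.

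**Assumptions.** The following hold throughout.

**Assumption 2.1 (Data).**

- $n,d\to\infty$ with $n/d\to\delta\in(0,\infty)$.
- $\Sigma=\operatorname{diag}(\sigma_j^2)$. The pairs $(\sigma_j,\theta^*_j)$ are i.i.d., with $0<\sigma_-\le\sigma_j\le\sigma_+$, $\mathbb E\sigma_j^2=1$ and $0<\mathbb E(\theta_j^*)^2<\infty$.
- Given these, the $x_i$ are i.i.d. $N(0,\Sigma/d)$.
- $y_i=\mathsf h(x_i^\top\theta^*,\varepsilon_i)$. The $\varepsilon_i$ are i.i.d., square integrable and independent of the rest. The link $\mathsf h$ is measurable with at most linear growth.

**Assumption 2.2 (Loss and step size).**

- $0\le a\le\ell'\le b$. Uniformly in the other variable, $\ell'$ is Lipschitz in $r$ and $\ell$ is Lipschitz in $y$.
- Either $\lambda>0$, or both $a>0$ and $\delta>1$.
- $0<\eta<2/b$. We write $\beta=1-\eta b/2$.

Logistic regression with weight decay is covered. Since $|x_i|^2\approx1$, the bound $\eta<2/b$ is the usual condition for an update to be nonexpansive.

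## 3 Main Result

**Effective process.** The implicit loss is built from two kernels. Appendix C proves that they exist.

**Proposition 3.1 (Kernels).** *There are deterministic Lipschitz functions $R,\Gamma$ on $[0,\infty)$ such that, in probability,*

$$\operatorname{tr}(\Sigma J_{t,0})/d\to R(t),\qquad\langle\xi(t),\xi(0)\rangle_\Sigma\to\Gamma(t).$$

*The Gram matrix of $(\theta^*,m)$ under $\langle\cdot,\cdot\rangle_\Sigma$ converges to a deterministic matrix $Q$. Moreover $R(0)=1$, $R$ decays exponentially, and $t\mapsto R(|t|)$ is a positive definite function.*

Set $s^2=\Gamma(0)$ and $\chi=\int_0^\infty R$. Positive definiteness gives $\chi\ge0$. Let $(Z,U)\sim N(0,Q)$ and $Y=\mathsf h(Z,\varepsilon)$.

Let $g$ be a stationary centered Gaussian process with covariance $\Gamma$, and let $N$ be a Poisson process of rate $1/\eta$. Both are independent of each other and of $(Z,U,\varepsilon)$. For $u,y\in\mathbb R$, define

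$$r(t)=u+g(t)-\eta\sum_{\tau\in N,\ 0<\tau<t}R(t-\tau)\,\ell(r(\tau),y). \tag{3}$$

This process describes the prediction on one training point. The number $u$ is the average prediction when that point is left out. The process $g$ is the noise due to the other points. The sum is the fading effect of the point's own updates.

**Main results.** Our first theorem constructs the implicit loss.

**Theorem 3.2 (The implicit loss is convex).** *Take $(u,y)=(U,Y)$ in (3). There is a Lipschitz function $\Phi:\mathbb R^2\to\mathbb R$ such that*

$$\mathbb E[\ell(r(t),Y)\mid U,Y]\to\Phi(U,Y)\quad\text{in }L^2\text{ as }t\to\infty,$$

*and $u\mapsto u-\chi\Phi(u,y)$ is a bijection of $\mathbb R$ for every $y$. Define $\ell_\eta$ and $L_\eta$ by*

$$\ell_\eta\big(u-\chi\Phi(u,y),\,y\big)=\Phi(u,y),\qquad L_\eta(r,y)=\int_0^r\ell_\eta(r',y)\,dr'. \tag{4}$$

*Then all difference quotients of $\ell_\eta(\cdot,y)$ lie in $[\beta a,\ b/\beta]$. If $\ell$ depends only on $y-r$, so does $\ell_\eta$.*

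The second theorem says that SGD minimizes this loss.

**Theorem 3.3 (Averaged SGD is an M-estimator).** *For any $K=K_n$ with $K/n\to\infty$,*

$$|\bar\theta_K-\hat\theta(L_\eta)|^2/d\to0\quad\text{in probability.}$$

*The last iterate satisfies $|\theta_K-\theta^*|^2_\Sigma-|\bar\theta_K-\theta^*|_\Sigma^2\to s^2$ in probability.*

The loss $L_\eta$ depends on $L,\eta,\lambda,\delta$ and the data distribution, but not on the sample. The number of epochs may grow arbitrarily fast.

**Comparison with earlier work.** Poisson-driven equations like (3), with nonstationary kernels on a bounded horizon, appear in Fan and Wang (2026). Our results concern the stationary regime and identify the objective that it minimizes. The Euler approximation in Appendix C follows Celentano et al. (2021). Its extension to per-sample noise, which is truncated and treated as side information, follows Nishiyama and Imaizumi (2026).

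**Proof sketch.** The full proofs are in Appendices B–E.

1. A dimension-free contraction reduces stationary overlaps to a finite iteration. State evolution then gives $R$ and $\Gamma$.
2. Each Jacobian is a product of contractions, which makes $R$ positive definite. An energy identity for (3) converts this into convexity of $L_\eta$.
3. A leave-one-out argument gives $\mathsf E\,\ell(x_i^\top\theta(t),y_i)\approx\ell_\eta(x_i^\top m,y_i)$. Stationarity of the mean then becomes the first-order condition for $\hat\theta(L_\eta)$.

## 4 Applications and Special Cases

In this section $\lambda=0$ and $a>0$. Constants do not depend on $\delta$ or $\eta$. The proofs are in Appendix F.

### 4.1 Many Samples per Dimension

When $\delta$ is large, the implicit loss is close to an explicit one.

**Theorem 4.1 (Gaussian smoothing).** *There are $C,\delta_0$ such that, for $\delta\ge\delta_0$ and $\eta\le1/b$, we have $s^2\le C\eta$ and*

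$$\big|\ell_\eta(r,y)-\mathbb E\,\ell(r+sG,y)\big|\le C\,\frac\eta\delta\,\big(1+\ell(r,y)^2\big). \tag{5}$$

*With $P=U-\chi\Phi(U,Y)$, the bandwidth $s$ satisfies*

$$\big|2s^2\,\mathbb E\,\ell'(P+sG,Y)-\eta\,\mathbb E\,\ell(P+sG,Y)^2\big|\le C\eta\big(\delta^{-1}+\sqrt{\eta/\delta}\big). \tag{6}$$

### 4.2 Linear Regression

Let $y_i=x_i^\top\theta^*+\varepsilon_i$ with nonconstant noise, and let $L(r,y)=\rho(y-r)$ and $f=\rho'$. Write $\mathcal R_\eta$ for the limit of the excess test error $|\bar\theta_K-\theta^*|^2_\Sigma$. Write $\mathcal R_0$ for the corresponding limit for $\hat\theta(L)$.

Let $I(t)$ be the Fisher information of $\varepsilon+\sqrt t\,G$, and put

$$\mathcal R_*=\inf\{t>0:\ \delta\,t\,I(t)\ge1\}.$$

Bean et al. (2013) identified $\mathcal R_*$ as the optimal risk of convex M-estimation under log-concave noise.

**Corollary 4.2 (A limit on the benefit of noise).** *For every $\delta>1$ and $\eta<2/b$, the limit $\mathcal R_\eta$ exists and $\mathcal R_\eta\ge\mathcal R_*$.*

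### 4.3 Maximum Likelihood

Suppose now that $\varepsilon$ has density proportional to $e^{-\rho}$, so that $\hat\theta(L)$ is the maximum likelihood estimator. Assume that $\rho\in C^5$, with bounded derivatives of orders three to five. Define

$$I=\mathbb Ef(\varepsilon)^2,\qquad V=\mathbb Ef''(\varepsilon)^2-\frac{(\mathbb E[f(\varepsilon)f''(\varepsilon)])^2}{I},\qquad\eta_*=\frac2{\delta I}.$$

Since $f''$ is bounded and $f$ is not, $V=0$ holds only when $f''=0$, that is, for Gaussian noise.

**Theorem 4.3 (SGD improves on maximum likelihood).** *There are $C,\delta_0$ such that, for $\delta\ge\delta_0$ and $0\le\eta\le3\eta_*$,*

$$\left|\sqrt{\mathcal R_\eta-\mathcal R_*}-\frac{\sqrt V}{2I^2\delta^{3/2}}\Big|1-\frac\eta{\eta_*}\Big|\right|\le C\delta^{-5/2}.$$

*In particular, if the noise is not Gaussian, then $\mathcal R_0-\mathcal R_*=\Theta(\delta^{-3})$, whereas $\mathcal R_{\eta_*}-\mathcal R_*=O(\delta^{-5})$.*

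Thus any fixed ratio $\eta/\eta_*\in(0,2)$ strictly improves on maximum likelihood for large $\delta$. Within this class, least squares is the only case with no gain.

The value $\eta_*$ is the step size that Mandt et al. (2017) propose for approximating a posterior by SGD iterates. Our theorem uses no such approximation, and it holds for anisotropic $\Sigma$ without preconditioning.

### 4.4 Misspecified Losses

The gain above is small, because maximum likelihood is already nearly optimal. For other losses it can be large.

**Proposition 4.4 (Unbounded gain).** *Let $\mathsf t$ be smooth and odd, with $0\le\mathsf t'\le2$ and $\mathsf t=1$ on $[1,\infty)$. Take the Huber-type score $f(v)=av+\mathsf t(v)$ with $a\in(0,1]$, noise uniform on $\{\pm2\}$, and $\eta=1/3$. For an absolute constant $C$,*

$$\liminf_{\delta\to\infty}\delta\mathcal R_0\ge a^{-2},\qquad\limsup_{\delta\to\infty}\delta\mathcal R_\eta\le C.$$

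## 5 Discussion

For convex generalized linear models, the long-run effect of SGD noise on the averaged iterate is a change of loss. Results on high-dimensional M-estimation therefore apply to constant-step SGD.

The kernels $R$ and $\Gamma$ are defined as limits, and we have no closed form for them at finite $\delta$. The improvement over maximum likelihood is proved only for large $\delta$. Our proofs also use Gaussian features and single-sample updates drawn with replacement. Random reshuffling and nonconvex losses remain open.

## References

- I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). *COLT*, 2021.
- M. Bayati, A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inf. Theory*, 2011.
- D. Bean, P. Bickel, N. El Karoui, B. Yu. Optimal M-estimation in high-dimensional regression. *PNAS*, 2013.
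- R. Berthier, A. Montanari, P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. *Inf. Inference*, 2020.
- M. Celentano, C. Cheng, A. Montanari. The high-dimensional asymptotics of first order methods with random data. arXiv:2112.07572, 2021.
- M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. *COLT*, 2020.
- A. Dauber, M. Feder, T. Koren, R. Livni. Can implicit bias explain generalization? Stochastic convex optimization as a case study. *NeurIPS*, 2020.
- A. Dieuleveut, A. Durmus, F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Ann. Statist.*, 2020.
- D. Donoho, A. Montanari. High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Relat. Fields*, 2016.
- N. El Karoui, D. Bean, P. Bickel, C. Lim, B. Yu. On robust regression with high-dimensional predictors. *PNAS*, 2013.
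- Z. Fan, J. Ko, B. Loureiro, Y. M. Lu, Y. Shen. Dynamical mean-field analysis of adaptive Langevin diffusions: replica-symmetric fixed point and empirical Bayes. arXiv:2504.15558, 2025.
- Z. Fan, L. Wang. High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models. arXiv:2601.21093, 2026.
- J. Geiping, M. Goldblum, P. Pope, M. Moeller, T. Goldstein. Stochastic training is not necessary for generalization. *ICLR*, 2022.
- C. Gerbelot, E. Troiani, F. Mignacco, F. Krzakala, L. Zdeborová. Rigorous dynamical mean-field theory for stochastic gradient descent methods. *SIAM J. Math. Data Sci.*, 2024.
- R. Kleinberg, Y. Li, Y. Yuan. An alternative view: when does SGD escape local minima? *ICML*, 2018.
- S. Mandt, M. Hoffman, D. Blei. Stochastic gradient descent as approximate Bayesian inference. *JMLR*, 2017.
- H. McKean. Speed of approach to equilibrium for Kac's caricature of a Maxwellian gas. *Arch. Ration. Mech. Anal.*, 1966.
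- F. Mignacco, F. Krzakala, P. Urbani, L. Zdeborová. Dynamical mean-field theory for stochastic gradient descent in Gaussian mixture classification. *NeurIPS*, 2020.
- F. Mignacco, P. Urbani. The effective noise of stochastic gradient descent. *J. Stat. Mech.*, 2022.
- S. Nishiyama, M. Imaizumi. High-dimensional limit of stochastic gradient flow via dynamical mean-field theory. arXiv preprint, 2026.
- C. Paquette, E. Paquette, B. Adlam, J. Pennington. Implicit regularization or implicit conditioning? Exact risk trajectories of SGD in high dimensions. *NeurIPS*, 2022.
- S. Smith, B. Dherin, D. Barrett, S. De. On the origin of implicit regularization in stochastic gradient descent. *ICLR*, 2021.
- G. Zames. On the input-output stability of time-varying nonlinear feedback systems, Part I. *IEEE Trans. Automat. Control*, 1966.

## Appendix A. Related Works

**Implicit regularization.** Kleinberg et al. (2018) view SGD as acting on the loss convolved with the noise of one step. In Theorem 4.1 the bandwidth is instead the accumulated stationary fluctuation. The penalty of Smith et al. (2021) is a small-step expansion for shuffled data. Amir et al. (2021) separate one-pass SGD from gradient descent on a worst-case convex instance, whereas we compare long-time limits in a standard statistical model.

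**High-dimensional dynamics.** DMFT for SGD with batches proportional to $n$ is due to Mignacco et al. (2020) and Gerbelot et al. (2024). Mignacco and Urbani (2022) study its stationary state by physics methods. Rigorous long-time results exist for gradient flow (Celentano et al., 2021) and Langevin dynamics (Fan et al., 2025). In those cases the limiting minimizer or Gibbs measure is known in advance.

**Techniques.** Leave-one-out analysis in this regime goes back to El Karoui et al. (2013). The identity (9) is a passivity argument of the kind used in feedback control (Zames, 1966).

## Appendix B. Stability

In Appendices B–E, constants may depend on $\delta$ and $\eta$. Put $\mu=\sigma_-^2(\sqrt\delta-1)_+^2/2$. Call a dataset *good* if

$$\|X\|^2\le2\sigma_+^2(1+\sqrt\delta)^2,\quad X^\top X\succeq\mu I_d,\quad\max_j|x_j|^2\le1+\tfrac\beta2,\quad|y|^2\le C_0n,\quad|\theta^*|^2\le C_0d.$$

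Let $\mathcal G$ be the event that the full dataset and all $n$ leave-one-out datasets are good. For $C_0$ large, $\mathbb P(\mathcal G)\to1$. This follows from the exponential tails of Gaussian singular values and norms, and from the law of large numbers. Set

$$\kappa=\lambda+\beta a\mu/2>0,\qquad K_0=2\sigma_+^2(1+\sqrt\delta)^2/\kappa+2\eta.$$

**Lemma B.1.** *On a good dataset, suppose that*

$$dD=-\lambda D\,dt-\eta\sum_jx_j\big(\alpha_j\,x_j^\top D(t-)+e_j\big)\,dN_j,$$

*with predictable $\alpha_j\in[a,b]$ and $e_j$. Then:*

1. *The drift of $|D|^2$ is at most $-\kappa|D|^2+K_0|e|^2$. If $e=0$, it is at most $-2\kappa|D|^2$.*
2. *A ring of clock $j$ increases $|D|$ by at most $\eta|x_j||e_j|$.*

*Proof.* Let $v_j=x_j^\top D$ and $k_j=\eta\alpha_j|x_j|^2\in[0,2-\beta]$. The drift equals

$$-2\lambda|D|^2-\sum_j\alpha_j(2-k_j)v_j^2-2\sum_j(1-k_j)v_je_j+\eta\sum_j|x_j|^2e_j^2 .$$

This is at most $-2\kappa|D|^2+2\|X\||D||e|+2\eta|e|^2$, which gives the first claim. The second follows from $\|I_d-\eta\alpha_jx_jx_j^\top\|\le1$. ∎

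The difference of two solutions of (2) has this form with $e=0$, where $\alpha_j$ is a secant slope of $\ell$. A single solution has this form with $e_j=\ell(0,y_j)$. Hence solutions started from $0$ at time $-T$ converge in mean square, as $T\to\infty$, to a stationary solution. It satisfies

$$\mathsf E|\theta(t)|^2\le CK_0n/\kappa,\qquad\|J_{t,t'}\|\le1,\qquad\mathsf E|J_{t,t'}v|^2\le e^{-2\kappa(t-t')}|v|^2. \tag{7}$$

**Lemma B.2.** *On $\mathcal G$, we have $\mathsf E|\bar\theta_K-m|^2\le C(1+dn/K)$. Moreover, $\theta_K$ can be coupled to $\theta(0)$ with mean squared distance at most $C(1+de^{-cK/n})$.*

*Proof.* Let $T_j\theta=\theta-\eta x_j\ell(x_j^\top\theta,y_j)$. Reading the clocks backward from time $0$ shows that the law of $\theta(0)$ is stationary for the chain

$$\theta'_{k+1}=e^{-\lambda\tau_k}T_{i_k}\theta'_k,$$

where the $\tau_k$ are i.i.d. exponential with mean $\eta/n$. Start this chain in stationarity, with the same indices as (1).

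The factor $e^{-\lambda\tau_k}$ has mean $(1+\eta\lambda/n)^{-1}$ and variance at most $(\eta\lambda/n)^2$. Also,

$$\frac1n\sum_j|T_j\theta-T_j\theta'|^2\le(1-\eta\beta a\mu/n)\,|\theta-\theta'|^2.$$

Therefore $\mathsf E|\theta_{k+1}-\theta'_{k+1}|^2\le(1-c/n)\,\mathsf E|\theta_k-\theta_k'|^2+C/n$, which proves the second claim.

The chain $\theta'$ itself contracts in mean square by a factor $1-c/n$ per step. Hence $|\mathsf E(\theta'_k-m)^\top(\theta'_l-m)|\le Cd\,e^{-c|k-l|/n}$. Averaging both bounds proves the first claim. ∎

## Appendix C. Proof of Proposition 3.1

Let $\tilde\theta$ be the stationary solution driven by an independent set of clocks, and let $\tilde\xi=\tilde\theta-m$. Along with the proposition, we prove that $|\theta(t)|^2/d$ is uniformly integrable on good datasets and that, in probability,

$$\langle\xi(t),\tilde\xi(t')\rangle_\Sigma\to0,\qquad\langle\xi(t),m\rangle_\Sigma\to0,\qquad\langle\xi(t),\theta^*\rangle_\Sigma\to0. \tag{8}$$

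**State evolution.** Write $X=A\Sigma^{1/2}$, where $A$ has i.i.d. $N(0,1/d)$ entries. A *program* starts from finitely many vectors in $\mathbb R^n$ and $\mathbb R^d$ whose rows are bounded, i.i.d. and independent of $A$. It then performs finitely many steps. Each step appends $Av$ or $A^\top v$ for an earlier vector $v$, or applies a fixed Lipschitz function row-wise to earlier vectors.

We use the following standard result (Bayati and Montanari, 2011; Berthier et al., 2020; Celentano et al., 2020). The joint empirical laws of the rows of a program converge in Wasserstein-2 distance, in probability. The limits are deterministic and depend only on $\delta$, the initial row laws and the functions.

Our initial rows are bounded functions of the noise and clocks of sample $i$, or of $(\sigma_j,\theta_j^*,v_j)$. Here $v\sim N(0,I_d)$ is an independent probe. Call a vector *admissible* if, for every $\epsilon>0$, it is within $\epsilon\sqrt d$ of a program vector with probability at least $1-\epsilon-o(1)$.

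By completeness of the Wasserstein space, finite families of admissible vectors also have deterministic limit laws. Admissibility is preserved by $A$ and $A^\top$. It is also preserved by continuous row-wise maps of linear growth, since these can be approximated by Lipschitz maps in $L^2$ of the limit law.

The vectors $\theta^*,\varepsilon,v$ are admissible by truncation. So is $y$: approximate $\mathsf h$ by a Lipschitz function in $L^2$, and use that $x_i^\top\theta^*$ is conditionally Gaussian with a variance that has a positive limit.

**The trajectory is admissible.** We make three approximations on a good dataset.

First, start (2) from $0$ at time $-T$. This changes $\theta(t)$ by at most $Cd\,e^{-2\kappa(T+t)}$ in mean square.

Second, let $\theta^\gamma$ be the Euler scheme on a grid of mesh $\gamma$ containing the times of interest. Write $\lfloor t\rfloor$ for the last grid point before $t$. For predictable $e$, compensating the clocks and applying the Itô isometry gives

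$$\mathsf E\Big|\int_{t'}^t\eta\sum_jx_je_j\,dN_j\Big|^2\le2\big((t-t')\|X\|^2+2\eta\big)\int_{t'}^t\mathsf E|e|^2 .$$

It follows that $\mathsf E|\theta(t)-\theta(\lfloor t\rfloor)|^2\le C\gamma d$ and

$$\mathsf E|\theta(t)-\theta^\gamma(t)|^2\le C_T\int_{-T}^t\mathsf E|\theta(t')-\theta^\gamma(\lfloor t'\rfloor)|^2\,dt'.$$

By Grönwall's inequality, the mean squared error is at most $C_T\gamma d$.

Third, cap the number of rings of each clock in each grid interval at $q$. Each count $\mathsf N$ is independent of the current iterate. One step therefore multiplies the mean squared error by at most $C$ and adds at most $Cd\,\mathbb E(\mathsf N-q)_+^2$. For fixed $T$ and $\gamma$, the total error divided by $d$ vanishes as $q\to\infty$.

The capped scheme uses only $A$, $A^\top$ and continuous row-wise maps of linear growth. Hence $\theta(t)$ is admissible, and so is $\tilde\theta(t)$. The capped iterates have squared norm at most $Cd$ surely, which gives the uniform integrability.

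All overlaps among $\theta(t),\tilde\theta(t'),\theta^*$ thus converge to constants, in $L^1$ on good datasets. Taking conditional expectations shows that $\langle\theta,\tilde\theta\rangle_\Sigma$, $\langle\theta,m\rangle_\Sigma$ and $|m|_\Sigma^2$ have the same limit. The same holds for $\langle\theta,\theta^*\rangle_\Sigma$ and $\langle m,\theta^*\rangle_\Sigma$. This gives $Q$, $\Gamma$ and (8).

**The response.** Let $\theta^h$ solve (2) from $\theta(0)+hv$. It is admissible by the same argument, and $|\theta^h(t)-\theta(t)|\le h|v|$. The vector $\theta^h-\theta-hJ_{t,0}v$ satisfies Lemma B.1 with

$$e_j=h\,\omega_j\,x_j^\top J_{t,0}v,\qquad|\omega_j|\le\min\{b,\ C|x_j^\top(\theta^h-\theta)|\}.$$

Here $\omega_j$ is a secant slope of $\ell$ minus a tangent slope. We have $\sum_j\omega_j^4\le Ch^2|v|^2$. Since $v$ is independent of $J$, we also have $\mathsf E\sum_j(x_j^\top J_{t,0}v)^4\le Cn$, where $\mathsf E$ includes the probe.

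By Cauchy–Schwarz, $\mathsf E|e|^2\le Ch^3d$. Hence $(\theta^h-\theta)/h$ approximates $J_{t,0}v$ with mean squared error at most $Chd$, and $J_{t,0}v$ is admissible.

Given $J$, the overlap $\langle v,J_{t,0}v\rangle_\Sigma$ has mean $\operatorname{tr}(\Sigma J_{t,0})/d$ and variance $O(1/d)$. This gives $R$, and (7) gives $|R(t)|\le\sigma_+^2e^{-\kappa t}$. The drifts of $J_{t,0}v$ and $\theta(t)$ have mean square $O(d)$, so $R$ and $\Gamma$ are Lipschitz.

**Positive definiteness.** Fix $t_1<\dots<t_k$, reals $c_1,\dots,c_k$ and a vector $x$. Put $z_p=\sum_{l\le p}c_lJ_{t_p,t_l}x$. Then $z_p=J_{t_p,t_{p-1}}z_{p-1}+c_px$, so

$$|z_p|^2\le|z_{p-1}|^2+c_p^2|x|^2+2c_p\sum_{l<p}c_l\,x^\top J_{t_p,t_l}x .$$

Sum over $p$, average over $x\sim N(0,\Sigma/d)$, and let $d\to\infty$. This yields $\sum_{p,l}c_pc_lR(|t_p-t_l|)\ge0$. ∎

## Appendix D. Construction of the Implicit Loss

For a process $F$, define

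$$\langle F\rangle_T=\frac1T\int_0^T\mathbb EF(t)\,dt,\qquad\|F\|_T=\langle F^2\rangle_T^{1/2}.$$

The number of rings in $[0,T]$ has all exponential moments, so the quantities below are finite. Set $\Phi_T(u,y)=\langle\ell(r,y)\rangle_T$.

**An energy identity.** Consider two solutions of (3) with the same label and clock, in which $u+g$ is replaced by two predictable inputs. Write $\Delta w,\Delta r,\Delta\ell$ for the differences of inputs, solutions and scores.

For signed measures, let $\mathcal Q(\pi,\pi')=\iint R(|t-t'|)\,d\pi\,d\pi'$. This form is positive semidefinite. Let $\pi$ put mass $\eta\,\Delta\ell(\tau)$ at each ring $\tau\le T$.

Multiply the equation for $\Delta r(\tau)$ by $\eta\,\Delta\ell(\tau)/T$, sum over rings, and take expectations. Since $R(0)=1$,

$$\Big\langle\Delta\ell\,\Delta r-\frac\eta2\Delta\ell^2\Big\rangle_T+\frac{\mathbb E\,\mathcal Q(\pi,\pi)}{2T}=\langle\Delta\ell\,\Delta w\rangle_T. \tag{9}$$

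Because $\Delta\ell=\alpha\,\Delta r$ for some $\alpha\in[a,b]$,

$$\Delta\ell\,\Delta r-\frac\eta2\Delta\ell^2\ \ge\ \beta\max\{\Delta\ell^2/b,\ a\,\Delta r^2\}. \tag{10}$$

In particular, $\|\Delta\ell\|_T\le(b/\beta)\|\Delta w\|_T$ for every $T$.

This makes $\Phi_T$ Lipschitz in $u$, uniformly in $T$. Changing $y$ to $y'$ amounts to changing the input by at most $C|y-y'|\,\eta\sum_{\tau<t}|R(t-\tau)|$. The sum has bounded second moment, so $\Phi_T$ is also uniformly Lipschitz in $y$.

Estimate (12) below, whose proof does not use $\Phi$, shows that $\Phi_T(U,Y)$ is bounded in $L^2$. By the Arzelà–Ascoli theorem, $\Phi_{T_k}\to\Phi$ locally uniformly for some $T_k\to\infty$ and some Lipschitz $\Phi$. All limits in $T$ are taken along this sequence.

**Convexity.** Take a constant $\Delta w=\Delta u>0$, and put

$$q=\Phi(u+\Delta u,y)-\Phi(u,y),\qquad p=\Delta u-\chi q.$$

The norm $\|\Delta\ell\|_T$ is bounded and $R$ decays exponentially. By Cauchy–Schwarz, the ends of $[0,T]$ contribute only $O(T^{-1/2})$ to the time average of a convolution of $\Delta\ell$ with $R$. Let $\pi'$ be $q$ times Lebesgue measure on $[0,T]$. Then

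$$\langle\Delta r\rangle_T\to p,\qquad\mathbb E\,\mathcal Q(\pi,\pi')/T\to2\chi q^2,\qquad\mathcal Q(\pi',\pi')/T\to2\chi q^2.$$

Since $\mathcal Q(\pi,\pi)\ge2\mathcal Q(\pi,\pi')-\mathcal Q(\pi',\pi')$, the second term in (9) is at least $\chi q^2-o(1)$. Now (9), (10) and Jensen's inequality give

$$\beta\max\{q^2/b,\ ap^2\}\le q\,\Delta u-\chi q^2=pq.$$

Thus $pq\ge0$. Since $p+\chi q>0$, both $p$ and $q$ are nonnegative. Moreover $p>0$, because $p=0$ would force $q=0$. We conclude that

$$\beta a\le q/p\le b/\beta,\qquad p\ge\Delta u/(1+\chi b/\beta).$$

These are the slope bounds and the bijectivity claimed in Theorem 3.2. If $\ell$ depends only on $y-r$, then $\Phi_T$ depends only on $y-u$, and the last claim of that theorem follows.

## Appendix E. Proofs of Theorems 3.2 and 3.3

A superscript $\circ$ refers to the stationary system without sample $1$, driven by the same clocks. Appendix C applies to it, with the same limits. Put $w(t)=x_1^\top\theta^\circ(t)$ and $u_1=x_1^\top m^\circ$.

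Let $\theta^\sharp$ start from $\theta^\circ(0)$ and follow the full dynamics (2). Put $r^\sharp(t)=x_1^\top\theta^\sharp(t-)$.

The difference $\theta-\theta^\circ$ satisfies Lemma B.1 with $e_1=\ell(w,y_1)$ and all other $e_j=0$. On $\mathcal G$ this gives

$$\mathsf E|\theta^\sharp(t)-\theta(t)|^2\le e^{-2\kappa t}\,\mathsf E|\theta^\circ(0)-\theta(0)|^2\le Ce^{-2\kappa t}\,\mathsf E\,\ell(w(0),y_1)^2. \tag{11}$$

**Lemma E.1.** *Fix $t$, and build $r^\sharp,\tilde r^\sharp$ from the same data and independent clocks. Then $(y_1,u_1,r^\sharp(t),\tilde r^\sharp(t))$ converges in law to $(Y,U,r(t),\tilde r(t))$. Here $r,\tilde r$ are conditionally independent solutions of (3) given $(u,y)=(U,Y)$. On $\mathcal G$, the squares of these variables and of $w(t)$ are uniformly integrable.*

*Proof.* Let $D=\theta^\sharp-\theta^\circ$. Sums over $\tau$ run over the rings of clock $1$ in $(0,t]$. Lemma B.1 gives

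$$\sup_{[0,t]}|D|\le\eta|x_1|\sum_\tau|\ell(w(\tau),y_1)|.$$

Clock $1$ is independent of $(w,y_1)$, and $w(\tau)$ has the law of $G\,|\theta^\circ(0)|_\Sigma$. Uniform integrability therefore follows from Appendix C and the linear growth of $\mathsf h$. In particular, $\sup|D|$ and $\sum_\tau\ell(r^\sharp(\tau),y_1)^2$ are tight.

Next we linearize. Define

$$D^{\rm lin}(t')=-\eta\sum_{\tau\le t'}J^\circ_{t',\tau}\,x_1\,\ell(r^\sharp(\tau),y_1).$$

The error $D-D^{\rm lin}$ does not jump when clock $1$ rings. It satisfies Lemma B.1 on the remaining data, with $e_j=\omega_j\,x_j^\top D^{\rm lin}$ and $|\omega_j|\le C|x_j^\top D|$. Hence

$$\int_0^t|e|^2\le C\,\sup|D|^2\,\Big(\sum_\tau\ell(r^\sharp(\tau),y_1)^2\Big)\sum_\tau\int_\tau^t\max_{j\ne1}\,(x_j^\top J^\circ_{t',\tau}x_1)^2\,dt'.$$

The Gaussian vector $x_1$ is conditionally independent of $J^\circ$ and the other samples given $\Sigma$. So the last factor has expectation $O(\log n/d)$ when the remaining data are good, and $\int_0^t|e|^2\to0$ in probability.

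The process $|D-D^{\rm lin}|^2-K_0\int|e|^2$ is a local supermartingale. Lenglart's inequality then gives $\sup_{[0,t]}|D-D^{\rm lin}|\to0$ in probability.

Now condition on the rings of clock $1$ in both copies. The quadratic form $x_1^\top J^\circ_{t',\tau}x_1$ has conditional variance $O(1/d)$, so it converges to $R(t'-\tau)$. Therefore, at each ring time $t'$ and at $t'=t$,

$$r^\sharp(t')=u_1+x_1^\top\xi^\circ(t')-\eta\sum_{\tau<t'}R(t'-\tau)\,\ell(r^\sharp(\tau),y_1)+o_{\mathbb P}(1).$$

Given the remaining data and clocks, the projections of $x_1$ on $\theta^*,m^\circ,\xi^\circ(t'),\tilde\xi^\circ(t')$ are jointly Gaussian. By Proposition 3.1 and (8), their covariance converges to that of $(Z,U,g,\tilde g)$, where $g$ and $\tilde g$ are independent copies.

The law of $x_1^\top\theta^*$ converges in total variation, so $y_1$ converges jointly with these projections. The continuous mapping theorem finishes the proof. ∎

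**Long-time limit.** Below, $\|\cdot\|_2$ is the $L^2$ norm, restricted to $\mathcal G$ for variables that depend on $n$. For a Lipschitz function $\varphi(r,y)$, let $F_t^\varphi(u,y)=\mathbb E\,\varphi(r(t),y)$. This is Lipschitz for each $t$. By Lemma E.1, with $F=F_t^\varphi(u_1,y_1)$,

$$\|\mathsf E\,\varphi(r^\sharp(t),y_1)-F\|_2^2=\mathbb E\big[1_{\mathcal G}\,(\varphi(r^\sharp(t),y_1)-F)(\varphi(\tilde r^\sharp(t),y_1)-F)\big]\to0.$$

Combining this with (11) and stationarity gives

$$\limsup_n\big\|\mathsf E\,\varphi(x_1^\top\theta(0),y_1)-F_t^\varphi(u_1,y_1)\big\|_2\le Ce^{-\kappa t}. \tag{12}$$

The first term inside the norm does not depend on $t$. Hence $F_t^\varphi(U,Y)$ is bounded and Cauchy in $L^2$.

For $\varphi=\ell$, the limit is also the limit of the time averages $\Phi_T(U,Y)$, so it equals $\Phi(U,Y)$. Together with Appendix D, this proves Theorem 3.2.

**The first-order condition.** For $\varphi(r,y)=r$, equation (3) gives $F^\varphi_t=u-\int_0^tR(t-t')F^\ell_{t'}\,dt'$. At $(U,Y)$, this tends to $U-\chi\Phi(U,Y)$ in $L^2$.

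Put $\bar\ell_i=\mathsf E\,\ell(x_i^\top\theta(0),y_i)$. Letting $t\to\infty$ in (12) yields

$$\|\bar\ell_1-\Phi(u_1,y_1)\|_2\to0,\qquad\|x_1^\top m-u_1+\chi\Phi(u_1,y_1)\|_2\to0. \tag{13}$$

By (4) and the Lipschitz bound on $\ell_\eta$, we get $\|\bar\ell_1-\ell_\eta(x_1^\top m,y_1)\|_2\to0$. By exchangeability, $|\bar\ell-\ell_\eta(Xm,y)|=o_{\mathbb P}(\sqrt d)$.

Taking means in (2) gives $X^\top\bar\ell+\lambda m=0$. The objective defining $\hat\theta(L_\eta)$ therefore has gradient

$$X^\top\big(\ell_\eta(Xm,y)-\bar\ell\big)=o_{\mathbb P}(\sqrt d)$$

at $m$. On $\mathcal G$ this objective is $(\lambda+\beta a\mu)$-strongly convex. Hence $|m-\hat\theta(L_\eta)|=o_{\mathbb P}(\sqrt d)$.

Lemma B.2 now gives the first claim of Theorem 3.3. The second follows from Lemma B.2, Proposition 3.1 and (8). ∎

## Appendix F. Details of Applications and Special Cases

Here constants do not depend on $\delta$ or $\eta$.

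### F.1 Proof of Theorem 4.1

**A priori bounds.** For large $\delta$ and $\eta\le1/b$, we have $\beta\ge1/2$, $\kappa\ge c\delta$ and $K_0\le C$. Hence $\int|R|$ and $\int R^2$ are at most $C/\delta$.

Write $\ell_j=\ell(x_j^\top\theta(0),y_j)$. By (7), both $\mathsf E|X\theta(0)|^2$ and $\sum_j\mathsf E\ell_j^2$ are at most $Cn$. By (13), $P$ and $\Phi(U,Y)$ have $L^2$ norms at most $C$.

Stationarity of $\mathsf E|\xi|^2$ gives

$$2\sum_j\mathsf E[x_j^\top\xi\ \ell_j]=\eta\sum_j|x_j|^2\,\mathsf E\ell_j^2. \tag{14}$$

The left side is at least $2a\mu\,\mathsf E|\xi|^2$, so $s^2\le C\eta$.

**The self-interaction is small.** Fix $(u,y)$ and suppress $y$. Put $\Phi=\Phi(u)$, $p=u-\chi\Phi$ and $H=1+|\ell(p)|$. Then $r=p+g+\zeta$, where $\zeta=\zeta_1+\zeta_2+\zeta_3$ and

$$\zeta_1=-\int_0^tR(t-\tau)\,\ell(r(\tau))\,(\eta\,dN-d\tau),\qquad\zeta_2=-\int_0^tR(t-\tau)\,(\ell(r(\tau))-\Phi)\,d\tau,\qquad\zeta_3=\Phi\int_t^\infty R.$$

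Given the whole path $g$, the term $\zeta_1(t)$ has mean zero. Also $\|\zeta_3\|_T=o(1)$ as $T\to\infty$. Since $\Phi_T$ is the mean of $\ell(r)$,

$$\|\ell(r)-\Phi_T\|_T\le\|\ell(r)-\ell(p)\|_T\le b\,(s+\|\zeta\|_T).$$

The Itô isometry and Young's convolution inequality give

$$\|\zeta_1\|_T\le C\sqrt{\eta/\delta}\,(H+\|\zeta\|_T),\qquad\|\zeta_2\|_T\le\frac C\delta\,\big(s+\|\zeta\|_T+|\Phi_T-\Phi|\big).$$

For large $\delta$ the terms $\|\zeta\|_T$ on the right can be absorbed. Up to $o(1)$, we obtain

$$\|\zeta\|_T\le CH\sqrt{\eta/\delta},\qquad\|\zeta_2\|_T\le CH\sqrt\eta/\delta,\qquad\langle\zeta_2\rangle_T=0. \tag{15}$$

The last relation holds because $\langle\zeta_2\rangle_T=-\chi(\Phi_T-\Phi)+O(T^{-1/2})$.

Let $\varphi$ have Lipschitz constant at most $C$. Only $\zeta_2$ contributes to the following average, and it has mean $o(1)$. Therefore

$$|\langle\varphi(g)\,\zeta\rangle_T|\le Cs\|\zeta_2\|_T+o(1)\le CH\eta/\delta+o(1). \tag{16}$$

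**Proof of (5).** By Taylor's theorem,

$$\Phi_T=\mathbb E\,\ell(p+sG)+\langle\ell'(p+g)\,\zeta\rangle_T+O(\|\zeta\|_T^2).$$

Apply (15) and (16), and recall that $\Phi=\ell_\eta(p)$. Every real $p$ arises from some $u$.

**Proof of (6).** Use exchangeability in (14), and pass to the limit with (11), (13) and Lemma E.1. With $(u,y)=(U,Y)$, this gives

$$\mathbb E\big[2(r(t)-P)\,\ell(r(t))-\eta\,\ell(r(t))^2\big]\to0\quad\text{as }t\to\infty. \tag{17}$$

For fixed $(u,y)$, separating the cases $|g|\ge1$ and $|g|<1$ shows that

$$(g+\zeta)\,\ell(r)=g\,\ell(p+g)+\big(g\,\ell'(p)+\ell(p+g)\big)\zeta+O(g^2|\zeta|+\zeta^2).$$

Let $\epsilon_0=\eta(\delta^{-1}+\sqrt{\eta/\delta})$. Stein's lemma, (15) and (16) give, up to $o(1)$,

$$\langle(r-p)\,\ell(r)\rangle_T=s^2\,\mathbb E\,\ell'(p+sG)+O(H^2\epsilon_0),\qquad\eta\langle\ell(r)^2\rangle_T=\eta\,\mathbb E\,\ell(p+sG)^2+O(H^2\epsilon_0).$$

For fixed $\delta$ and $\eta$, all the norms above are $O(1+|u|+|y|)$ uniformly in $T$. We may therefore integrate over $(U,Y)$ by dominated convergence. Since $\mathbb EH^2\le C$, the time average of (17) gives (6). ∎

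### F.2 Proof of Corollary 4.2

We use the following theorem of Donoho and Montanari (2016). Consider unregularized regression with Gaussian design, $\delta>1$ and square-integrable noise. Let the loss be strongly convex with Lipschitz derivative $\psi$. Then the risk of the M-estimator converges to $\alpha^2$, where $(\alpha,\nu)$ solves

$$\delta\nu\,\mathbb E\Psi'(W)=1,\qquad\delta\nu^2\,\mathbb E\Psi(W)^2=\alpha^2,\qquad W=\varepsilon+\alpha G, \tag{18}$$

with $\nu>0$ and $\Psi$ defined by $\Psi(v)=\psi(v-\nu\Psi(v))$. A linear change of variables reduces a general $\Sigma$ to the identity.

By Theorems 3.2 and 3.3, this applies with $\psi(y-r)=-\ell_\eta(r,y)$ and gives $\mathcal R_\eta=\alpha^2$. For $\eta=0$, take $\psi=f$ and $s=0$. We have $\alpha>0$, since $\Psi$ is strictly increasing and $\varepsilon$ is not constant.

Let $S$ be the negative logarithmic derivative of the density of $W$. Then $\mathbb E\Psi'(W)=\mathbb E[\Psi(W)S(W)]$. Let $\mathsf d$ be the distance from $S$ to the span of $\Psi$ in $L^2(W)$. By (18),

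$$\frac1{\delta\alpha^2}=\frac{(\mathbb E[\Psi S])^2}{\mathbb E\Psi^2}=I(\alpha^2)-\mathsf d^2. \tag{19}$$

Hence $\delta\alpha^2I(\alpha^2)\ge1$, so $\alpha^2\ge\mathcal R_*$. ∎

**Two consequences for large $\delta$.** Let $\eta\le1/b$. The slopes of $\psi$ lie in $[a/2,2b]$, and (5) gives $|\Psi(v)|\le|\psi(v)|\le C(1+|v|)$. Since $\Psi'\ge a/(2+\nu a)$, the equations (18) give, in turn,

$$\nu\le C/\delta,\qquad\alpha^2\le C/\delta. \tag{20}$$

Next, $Y-P=\varepsilon+(Z-U)+\chi\Phi$. Here $Z-U\sim N(0,\alpha^2)$ is independent of $\varepsilon$, and $\|\chi\Phi\|_2\le C/\delta$. With $\varsigma^2=\alpha^2+s^2$, estimate (6) becomes

$$2s^2\,\mathbb Ef'(\varepsilon+\varsigma G)=\eta\,\mathbb Ef(\varepsilon+\varsigma G)^2+O(\epsilon_0). \tag{21}$$

### F.3 Proof of Theorem 4.3

Now $\eta$, $s^2$, $\alpha^2$ and $\nu$ are all $O(1/\delta)$. Since $\mathbb Ef'(\varepsilon)=\mathbb Ef(\varepsilon)^2=I$, equation (21) gives $s^2=\eta/2+O(\delta^{-2})$.

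**Expansion of $\Psi$.** By (5), $\psi(v)=f(v)+\frac{s^2}2f''(v)+O(\delta^{-2}(1+v^2))$. Substituting this in the definition of $\Psi$ gives, in $L^2(W)$,

$$\Psi=f-\nu ff'+\frac{s^2}2f''+O(\delta^{-2}). \tag{22}$$

**Expansion of $S$.** We have $S(W)=\mathbb E[f(W-\alpha G)\mid W]$. Let $\mathsf p$ be the density of $\varepsilon$, and let $\mathrm{He}_k$ be the Hermite polynomials. Integration by parts gives

$$\mathbb E[\mathrm{He}_k(G)\mid W]=(-\alpha)^k\,\mathbb E\big[\mathsf p^{(k)}(\varepsilon)/\mathsf p(\varepsilon)\,\big|\,W\big],\qquad k\le3.$$

Thus $\mathbb E[G\mid W]=\alpha S$. In $L^2$, also $\mathbb E[G^2\mid W]=1+O(\alpha^2)$ and $\mathbb E[G^3\mid W]=O(\alpha)$.

Expanding $f(W-\alpha G)$ to third order yields $S=f-\alpha^2f'S+\frac{\alpha^2}2f''+O(\alpha^4)$. Therefore

$$S=f-\alpha^2ff'+\frac{\alpha^2}2f''+O(\delta^{-2}). \tag{23}$$

**The distance between them.** By (22) and (23), both $\mathbb E[\Psi S]$ and $\mathbb E\Psi^2$ equal $I+O(1/\delta)$. By (18), both $\nu$ and $\alpha^2$ then equal $\eta_*/2+O(\delta^{-2})$. The terms in $ff'$ cancel, and

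$$S-\Psi=\frac{\eta_*-\eta}4\,f''+O(\delta^{-2}).$$

The distance from $f''$ to the span of $\Psi$ in $L^2(W)$ is $\sqrt V+O(1/\delta)$. This also holds when $V=0$, since then $f''=0$. Hence

$$\mathsf d=\frac{\sqrt V}{2\delta I}\Big|1-\frac\eta{\eta_*}\Big|+O(\delta^{-2}). \tag{24}$$

**Conclusion.** Let $S_t$ be the function $S$ at noise variance $t$. Then $I'(t)=-\mathbb E[(S_t')^2]$ (McKean, 1966). Log-concavity gives $S_t'\ge0$, and

$$S_t'=\mathbb E[f'(\varepsilon)\mid W]-\operatorname{Var}(f(\varepsilon)\mid W)\le b.$$

So $t\mapsto tI(t)$ has derivative $I+O(1/\delta)$ on $(0,C/\delta]$. By (19) and the definition of $\mathcal R_*$,

$$\alpha^2I(\alpha^2)-\mathcal R_*I(\mathcal R_*)=\alpha^2\mathsf d^2.$$

The mean value theorem gives $\mathcal R_\eta-\mathcal R_*=(1+O(1/\delta))\,\mathsf d^2/(\delta I^2)$. Inserting (24) proves the theorem. ∎

### F.4 Proof of Proposition 4.4

We may take $b=3$, so that $\eta\le1/b$. Fix $a$, and let $\delta\to\infty$ along any subsequence on which $s$ converges to some $s_0$. Put $f_s(v)=\mathbb Ef(v+sG)$. By (5) and (20),

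$$\Psi(v)=f_s(v)+O\big((1+v^2)/\delta\big).$$

The slopes of $\Psi$ are bounded above and below by positive constants. By (18), $\delta\alpha^2=\mathbb E\Psi^2/(\mathbb E\Psi')^2\ge c$. Stein's lemma then gives

$$\mathbb E\Psi'(W)=\mathbb E[G\,\Psi(W)]/\alpha=\mathbb Ef_s'(W)+O(\delta^{-1/2}).$$

Hence

$$\delta\alpha^2\to\frac{\mathbb Ef_{s_0}(\varepsilon)^2}{(\mathbb Ef_{s_0}'(\varepsilon))^2}.$$

For $\eta=0$ we have $s_0=0$, and the limit is $(1+2a)^2/a^2\ge a^{-2}$.

For $\eta=1/3$, put $B=\mathbb Ef(\varepsilon+s_0G)^2$. Then $B\ge\mathbb P(|\varepsilon+s_0G|\ge1)\ge1/2$. Equation (21) gives $2s_0^2\,\mathbb Ef_{s_0}'(\varepsilon)=\eta B$. By Jensen's inequality, the limit is at most

$$\frac{4s_0^4}{\eta^2B}\le72\,s_0^4.$$

It remains to bound $s_0$ independently of $a$. Since $B\le2+2a^2(4+s_0^2)$, the same equation implies $s_0^2\,\mathbb E\,\mathsf t'(\varepsilon+s_0G)\le5/3$.

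Let $\phi$ be the standard normal density. The function $\mathsf t'$ has integral $2$ and is supported in $[-1,1]$. So if $s_0\ge1$, then $\mathbb E\,\mathsf t'(\varepsilon+s_0G)\ge2\phi(3)/s_0$. Therefore $s_0\le\max\{1,\ 5/(6\phi(3))\}$. ∎
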